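# Bitcoin Mining Equilibria without Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial mining (Mueller-Frank, Pan and Tamuz, 2026) makes fair mining an equilibrium whenever every miner has less than half of the computational power, but it requires miners to remember which branch they were working on. We ask whether this memory is needed. We consider protocols in which all miners apply the same, possibly random, rule to the current set of published blocks, without a clock, and under which rare deviations orphan few blocks. Our main result is that there is an absolute constant $\alpha^*<1/2$ such that no such protocol that always extends a leaf is an equilibrium if some miner's power lies between $\alpha^*$ and $1/2$. This holds whatever the protocol writes in blocks and however it uses their hashes. The same is true of protocols that may mine anywhere but write nothing in blocks; if these also ignore hashes, power $0.45$ suffices. When both restrictions are dropped, a deterministic memoryless equilibrium exists for all mining powers below one half.

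## 1 Introduction

A Bitcoin miner who has been offline for a year can download the published blocks, find the longest chain and resume work. He need not know the order in which the blocks appeared, or trust anyone to tell him. Nakamoto (2008) lists the freedom to leave and rejoin among the features of his design, and Buterin (2014) calls consensus rules of this kind *objective*.

The longest-chain rule is not an equilibrium, since a large miner gains by withholding blocks (Eyal and Sirer, 2018). Mueller-Frank, Pan and Tamuz (2026) repair this without changing how miners are paid. Under their *inertial mining*, a miner stays on his branch until another one leads by $I$ blocks. If every miner has less than half of the power and $I$ is large, this is an equilibrium.

Inertial mining gives up objectivity. Two miners who hold the same blocks, but received them in a different order, may be told to mine in different places. A newcomer facing a close fork receives no instruction at all. We ask whether this loss is unavoidable: *can fair mining be an equilibrium when miners act only on the current set of published blocks?*

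We call such protocols *memoryless*. We restrict attention to *resilient* ones, under which rare deviations orphan only a small fraction of the blocks. When the largest miner's power is slightly below one half, the answer for resilient memoryless protocols is as follows.

| | Writes nothing in blocks | May write in blocks |
|---|---|---|
| **Always extends a leaf** | no equilibrium | no equilibrium |
| **May mine on any published block** | no equilibrium | an equilibrium exists |

The three negative entries are our main result, Theorem 1. The top row contains the fork-choice rules in the usual sense, whether they compare branches by length, by subtree weight, by hash values or by references to other blocks. The positive entry is Theorem 2. It uses one extra pointer per block, and one protocol serves for all mining powers below one half.

The difficulty in Theorem 1 is that hashes let a memoryless rule run lotteries. Suppose that a new block on the losing side of a fork reverses the outcome with probability $1/n$, where $n$ is the number of blocks at stake. Then every block is worth the same in expectation wherever it is mined, and withholding appears to gain nothing. We show that a rule that extends leaves is forced to behave in this way, and that the lotteries then produce Condorcet cycles among three branches. A miner with memory can ignore a branch that has already lost. A memoryless miner cannot tell which branch of a cycle lost first, and this can be exploited.

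### 1.1 Related literature

The closest work is Mueller-Frank, Pan and Tamuz (2026), whose game we use. An earlier defense that keeps Bitcoin's rewards, due to Zhang and Preneel (2017), also depends on when blocks were received.

Sapirshtein, Sompolinsky and Zohar (2016) and Sakurai, Nakai and Shudo (2026) study the power at which the longest-chain rule stops being a best response. Zhang and Preneel (2019) evaluate a range of alternatives and find that none guarantees compliant miners their fair share of the chain. They point to the attacker's informational advantage as a cause. These papers analyze particular protocols, whereas Theorem 1 applies to every protocol in two broad classes.

Another line of work changes the rewards (Pass and Shi, 2017; Sliwinski and Wattenhofer, 2022; Abraham et al., 2023). The last two papers penalize both sides of a fork, which hurts a minority more than a majority. Theorem 2 borrows this principle, but imposes the penalty only through the choice of where to mine. Its pairing of blocks resembles the majority algorithm of Boyer and Moore (1991), and its proof includes a common-prefix argument in the manner of Garay, Kiayias and Leonardos (2015). The count of cyclic triples used for Theorem 1 goes back to Kendall and Babington Smith (1940).

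## 2 The Model

### 2.1 Blocks, chains and messages

A *block* consists of a label, the label of its parent, and a *message*, all in $[0,1]$. The label plays the role of the block's hash, and the message can encode any data. A *path* is a set of blocks that can be ordered so that each is the child of the preceding one. A *chain* is a path that starts at the genesis block.

### 2.2 The Mining Game

There are finitely many players, with powers $\alpha_i>0$ that sum to one. Let $P_t$ be the set of blocks published by the end of period $t$, with $P_0$ containing only the genesis block. Period $t$ proceeds as follows.

1. The players observe $P_{t-1}$ and a fresh public uniform random number $\Xi_t$. Each chooses a parent and a message.
2. Nature selects player $i$ with probability $\alpha_i$. He privately receives a block with his chosen parent and message, and with a fresh uniform label.
3. The players simultaneously publish any of their own blocks.

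Player $i$'s utility $u_i$ is the limit inferior of his share of the longest chain $C_t$ in $P_t$, averaged over the longest chains if there are several. Equilibrium means Nash equilibrium in expected utility.

Messages do not enter payoffs. With constant messages, this is the game of Mueller-Frank, Pan and Tamuz (2026).

### 2.3 Memoryless Protocols

A *memoryless protocol* is a Borel function $f$ that maps a finite set of blocks $P$ and a random number to a parent in $P$ and a message. A player follows it in period $t$ if he chooses $f(P_{t-1},\Xi_t)$ and publishes exactly the block, if any, that he mines in that period. Note that $t$ is not an input. The protocol is

- a *leaf protocol* if the chosen parent never has a child in $P$;
- *silent* if the message is constant;
- *label-blind* if it is silent and the distribution of the chosen parent is unaffected by relabeling the blocks.

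The protocol is *resilient* if for every $\kappa>0$ there is an $\eta>0$ with the following property. If one player departs from the protocol in a set of periods that almost surely has upper density at most $\eta$, and the others follow it, then almost surely $\liminf_t |C_t|/t\ge 1-\kappa$.

Resilience excludes protocols that respond to an occasional fork by wasting a fixed fraction of all later work. The longest-chain rule with uniform tie-breaking is a resilient, label-blind leaf protocol. If everyone follows a resilient protocol then $|C_t|/t\to1$, and so $u_i=\alpha_i$ almost surely.

## 3 The Limits of Memoryless Fork Choice

We begin with the simplest class, for which we have an explicit bound.

**Proposition 1.** *If $0.45\le\alpha_i\le1/2$ for some $i$, then no resilient label-blind protocol is an equilibrium.*

The deviation creates a tie and keeps mining on its own side. If the others pick a side at random, the deviator wins the tie too often. If they abandon both sides and start a third branch, they later cannot tell it from the first two.

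This argument fails once the protocol can use labels or messages. The next theorem covers those cases.

**Theorem 1.** *There is an absolute constant $\alpha^*<1/2$ with the following property. Suppose $\alpha^*\le\alpha_i\le1/2$, and the other players follow a resilient memoryless protocol that is either a leaf protocol or silent. Then player $i$ has a strategy under which $u_i>\alpha_i$ almost surely. In particular, the protocol is not an equilibrium.*

We do not compute $\alpha^*$; the value implicit in the proof is very close to one half. Against a silent protocol the deviation uses no messages, so it is available in the original game.

We now introduce the objects used in both proofs. Write $\alpha=\alpha_i$ and $\beta=1-\alpha$. Call player $i$ the *attacker*, and call the other players and their blocks *honest*. Fix $N=30$.

A *run* from a set $P$ is a sequence of blocks produced by following the protocol from $P$. The set $P$ is *$\gamma$-calm* if a run of length $N$ from $P$ is a path with probability at least $1-\gamma$.

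An *attack* from the public set $P$ lasts at most $N$ periods, and the attacker follows the protocol in the first. In each later period he selects a *view* $V$, which is a set of blocks mined earlier in the attack. He draws two independent samples of $f(P\cup V,\cdot)$ and uses one of them. The view of an honest block is the set of blocks published earlier in the attack.

The attacker also chooses what to publish, and decides between periods whether to stop. Blocks that are unpublished when he stops are discarded. The *outcome* $Q$ is the set of blocks published during the attack. We require $Q$, and every view, to contain the views of all its members.

A *branch* of $Q$ is either the empty set or a block of $Q$ together with its ancestors in $Q$. A *selector* is a Borel map that assigns to each $Q$ a distribution over its branches, and that selects all of $Q$ whenever $Q$ is a path. Let $\pi(x\mid Q)$ be the probability that the selected branch contains $x$. The *payoff* of an attack against a selector is

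$$\mathbb E\sum_{x\in Q}\big(\mathbf 1\{x\text{ is the attacker's}\}-\alpha\big)\,\pi(x\mid Q).$$

The selector stands for whatever the protocol may do after the attack. It may orphan any blocks it likes, provided there is a fork, but it sees neither their owners nor their order of publication.

**Lemma 1.** *Let the protocol be resilient. Suppose there are $c,\gamma>0$ such that, for every $\gamma$-calm $P$ and every selector, some attack from $P$ has payoff at least $c$. Then player $i$ has a strategy under which $u_i>\alpha$ almost surely.*

Theorem 1 then follows by continuity in $\alpha$ from a statement about thirty periods of play.

**Proposition 2.** *Let $\alpha=1/2$. There are absolute constants $c_0,\gamma>0$ such that, for every leaf or silent protocol, every $\gamma$-calm $P$ and every selector, some attack from $P$ has payoff at least $c_0$.*

The proof has three steps. First, at $\alpha=1/2$ the attacker can play either side of a network split. If neither side profits, every new block must be worth exactly one block to its owner. Second, this forces ties between single blocks to be decided by the blocks themselves, with each block beating half of its possible rivals. Three independent blocks then form a cycle with probability $1/4$. Third, a cycle has two explanations, with different blocks belonging to the attacker, and the selector cannot be fair under both.

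## 4 Cancellation Mining: A Memoryless Equilibrium

By Theorem 1, a resilient memoryless equilibrium near one half must write in blocks and must sometimes mine behind a leaf. We now show that these two abilities suffice.

The message of a block will be the label of a second block, its *reference*. Following references back to the genesis block gives the block's *reference path*, and the number of steps is its *height* $h(x)$. A *checkpoint* is a block whose height is a perfect square.

The *base* of $x$ is the last checkpoint strictly before $x$ on its reference path. The blocks with base $o$ form the *family* of $o$, and the *level* of such a block is $h(x)-h(o)$.

*Cancellation mining* is the following protocol.

- **Acceptance.** Accept the genesis block, and examine the other published blocks by increasing height. Accept a block with base $o$ and level $\ell+1$ if
  - (i) its reference is accepted, and its parent lies on the chain from $o$ to that reference, endpoints included; and
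  - (ii) at least $2\ell-d$ accepted blocks of its family have level at most $\ell$, where $d$ is the number of steps along the chain from $o$ to its parent.
- **Reference.** Refer to the accepted block $v$ of greatest height, breaking ties by smallest label.
- **Parent.** Let $o$ be the last checkpoint on the reference path of $v$, possibly $v$ itself. Let $L=h(v)-h(o)$, and let $n$ be the number of accepted blocks in the family of $o$. Mine on the block that lies $(2L-n)^+$ steps after $o$ on the chain to $v$.

We record some immediate properties.

1. By (i), an accepted block descends from its base, and the chain leading to it is contained in its reference path.
2. By (ii), an accepted block of level $L$ lies at least $2L-n$ steps after its base. The prescribed parent therefore exists.
3. Accepted blocks remain accepted. A block mined and published according to the protocol is accepted at once, and is higher than all previously accepted blocks.
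4. If nobody deviates then $n=L$, and each block extends the previous one, as in Bitcoin. Otherwise, each accepted block of the current family that adds no height moves the miners one step back toward the checkpoint.

**Theorem 2.** *Cancellation mining is deterministic, memoryless and resilient. If $\alpha_i<1/2$ and the other players follow it, then $u_i\le\alpha_i$ almost surely under every strategy of player $i$. Hence it is an equilibrium whenever $\max_i\alpha_i<1/2$.*

The proof rests on the following bound, which holds along every history. Within a family, the attacker can place a block in the chain only by supplying a level that no honest block supplied.

**Lemma 2.** *Suppose all players but $i$ follow cancellation mining. Let $z$ be an honest block with base $o$ and level $\ell$, and suppose its family has $k$ honest blocks of level at most $\ell$. Then the chain to $z$ contains at most $\ell-k$ of the attacker's blocks after $o$.*

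Checkpoints serve a separate purpose. Without them, the attacker could use the same blocks both to push the honest miners back and to build a longer chain of his own.

## 5 Discussion and Conclusion

The dependence of inertial mining on history is essential. Like Nakamoto's protocol, it extends leaves and writes nothing in blocks, and no resilient memoryless protocol with either feature is an equilibrium for all powers below one half. Memory can, however, be replaced by a second pointer, if miners are willing to give up blocks on both sides of a fork.

Our negative results assume resilience and a common rule that uses neither a clock nor the miner's identity. We do not know whether they survive without these assumptions. Our positive result relies on the long-run payoff, since the attacker may gain a vanishing fraction of blocks near checkpoints. It also permits increasingly deep reversals as checkpoints spread out, so we regard it as an existence result rather than a practical proposal.

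The exact threshold for memoryless leaf protocols remains open. So does the question of whether a bounded number of bits per block can replace the second pointer.

## A Appendix: Missing Proofs

### A.1 Proof of Lemma 1

**One attack for all selectors.** An attack is specified by finitely many Borel decisions, each with finitely many values. Fix countable algebras that generate the relevant Borel sets, and let $\mathcal A$ be the countable family of attacks whose decisions are measurable with respect to them. For each $P$, every attack can be approximated in total variation by members of $\mathcal A$.

Fix a $\gamma$-calm $P$, and a probability measure that dominates the laws of $Q$ under all attacks in $\mathcal A$. In $L^\infty$ of this measure, the selectors form a convex, weak-* compact set on which each payoff is affine and continuous.

We use the following minimax theorem (Fan, 1953). If $X$ is compact and convex, $Y$ is convex, and $g$ is affine in each variable and continuous in the first, then $\min_x\sup_y g=\sup_y\min_x g$. It yields a finite rational mixture of attacks in $\mathcal A$ whose payoff is at least $c/2$ against every selector.

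The worst payoff of a fixed mixture is obtained by selecting, for each $Q$, a permitted branch of least conditional expected payoff. This worst payoff is Borel in $P$, because conditional probabilities can be chosen jointly measurable in $(P,Q)$. Taking the first suitable mixture in a fixed enumeration therefore gives a Borel choice $\mu_P$.

**Paths reveal little.** Let $\nu_P$ be the law of a run from $P$ whose length is uniform on $\{1,\dots,N\}$. Suppose the outcome of an attack is a path $x_1,\dots,x_n$. The view of $x_k$ contains its parent $x_{k-1}$ and is contained in $Q$, so by induction it equals $\{x_1,\dots,x_{k-1}\}$.

There are at most $2^N$ choices for the periods in which these blocks were mined. Choosing between two samples at most doubles the density of each block. Hence, for every Borel set $S$ of paths,

$$\mathbb P[Q\in S]\le N4^N\nu_P(S).\tag{1}$$

**The strategy.** Fix $\eta\le1/2$. The attacker divides time into episodes. If the public set $P$ at the start of an episode is $\gamma$-calm, he plays $\mu_P$ with probability $\eta$. In all other cases he follows the protocol for a number of periods uniform on $\{1,\dots,N\}$. Almost surely, his departures have upper density at most $\eta N$.

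Let $Q_k$ be the outcome of episode $k$, and let $\mathcal G$ be generated by $(Q_k)_{k\ge1}$. Each episode depends on the past only through its initial public set. Given $\mathcal G$, the ownership of blocks is therefore independent across episodes.

For $x\in Q_k$, put $\theta(x)=\mathbb P[x\text{ is the attacker's}\mid\mathcal G]-\alpha$. Let $Y_k$ be the minimum of $\sum_{x\in B}\theta(x)$ over the branches $B$ of $Q_k$ that a selector is permitted to choose.

When everyone follows the protocol, ownership is independent of the outcome. So $\theta$ is the posterior probability that the episode was an attack, times the corresponding quantity under $\mu_P$. This has two consequences.

- Given the earlier outcomes, $Y_k$ has mean at least $\eta c/2$ if the episode starts at a $\gamma$-calm set. Otherwise $Y_k=0$.
- If $Q_k$ is a path, then (1) gives $|\theta(x)|\le D\eta$ for $x\in Q_k$, where $D=2N4^N$.

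Let $C$ be any chain that is public after $n$ episodes, and let $W$ be the number of blocks mined so far that are not in $C$. Each $C\cap Q_k$ is a branch, so

$$\sum_{x\in C}\theta(x)\ge\sum_{k\le n}Y_k-D\eta W.$$

An episode whose start is not $\gamma$-calm fails to produce a path with conditional probability at least $\gamma/N$, and each such failure contributes to $W$. By the strong law for bounded martingale differences, at most $NW/\gamma+o(n)$ episodes have such a start. A second application of that law gives

$$\sum_{x\in C}\theta(x)\ge\eta\Big[\frac{cn}2-\Big(\frac{cN}{2\gamma}+D\Big)W\Big]-o(n),\tag{2}$$

almost surely and uniformly in $C$.

There are at most $Nn+1$ public chains. By Hoeffding's inequality conditional on $\mathcal G$, a union bound and Borel–Cantelli, the attacker owns $\alpha|C|+\sum_{x\in C}\theta(x)+o(n)$ blocks of $C$, again uniformly in $C$.

Choose $\kappa$ so that $(cN/(2\gamma)+D)\kappa N\le c/4$. Then choose $\eta$ so small that resilience applies with this $\kappa$ to departures of density $\eta N$. Any longest chain during episode $n+1$ differs in at most $N$ blocks from a chain $C$ as above with $W\le\kappa Nn+o(n)$. By (2), $u_i\ge\alpha+\eta c/(4N)$ almost surely. ∎

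### A.2 Proof of Proposition 1

We verify the hypothesis of Lemma 1 with the following attack. The attacker follows the protocol for two periods, and stops if either block is his. Otherwise, call these blocks $r$ and $y$. In the third period he mines on $r$.

- If he finds a block $x$, he publishes it and mines on $x$ for one more period.
- If he does not, then with probability $\lambda$ he mines on $r$ for one more period.

He then publishes everything and stops. Here "mining on $r$" and "mining on $x$" mean using the views $\{r\}$ and $\{r,x\}$. At a cost of $O(\gamma)$ in the payoff, calmness lets us assume that a block whose view is a path extends that path.

Put $\rho=\alpha/\beta$. All blocks are published, so by optional stopping the payoff is $\beta$ times the expectation of

$$\rho\cdot\#\{\text{honest blocks not selected}\}-\#\{\text{attacker's blocks not selected}\}.\tag{3}$$

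This vanishes on paths. We ignore the nonnegative contribution of $r$, and condition on $r$.

Consider outcomes in which $r$ has two branches, of lengths two and one. Let $p_1,p_2$ be the probabilities that the first and second blocks of the long branch are not selected, and let $q$ be that probability for the short branch. Then $p_2\ge p_1$ and $p_1+q\ge1$. Labels are independent of shape and ownership, so these numbers do not depend on who owns the blocks. The expectation of (3) is therefore at least

$$g_1=\rho q-p_1-p_2,\qquad g_2=\rho q-p_1+\rho p_2,\qquad g_3=\rho(p_1+p_2)-q,$$

according as the attacker owns the long branch, only its first block, or only the short branch.

Facing the tie between $x$ and $y$, the protocol extends each of them with the same probability $e/2$. There are two other possibilities.

- It mines a third child of $r$. At least two of three exchangeable siblings are then not selected, and (3) has expectation at least $g_4=\frac23(2\rho-1)>0$.
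- It mines on a block of $P$. Then either $r$ or the new block is not selected, and neither is at least one of the exchangeable blocks $x,y$. Counting $r$ in this case, the expectation is at least $\rho+(\rho-1)\ge g_4$.

Thus the payoff is at least $\alpha\beta^3\,\mathbb E[\Gamma]-O(\gamma)$, where

$$\Gamma=\alpha g_1+\beta\Big[\frac e2(g_2+g_3)+(1-e)g_4\Big]+\beta\lambda g_3.$$

Choose $\lambda$ so that $\beta\lambda=0.31e+\beta(1-e)$. Then $\Gamma=e\Gamma_1+(1-e)\Gamma_0$, with

$$\Gamma_1=\Big[\rho\Big(\alpha+\frac\beta2\Big)-\frac\beta2-0.31\Big]q+\Big(0.31\rho-\frac12\Big)p_1+0.31\rho\,p_2,$$

$$\Gamma_0=(\rho-1)q+\frac23(3\alpha-1).$$

For $0.45\le\alpha\le1/2$, both the bracket and $0.62\rho-\frac12$ exceed $0.007$. Hence $\Gamma_1\ge0.007(q+p_1)\ge0.007$. Also $\Gamma_0\ge-\frac2{11}+\frac7{30}>0.05$. Lemma 1 therefore applies for small $\gamma$. ∎

### A.3 Proofs of Proposition 2 and Theorem 1

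Suppose Proposition 2 is false. Then there is a sequence of protocols, public sets and selectors along which $\gamma\to0$ and all attacks have payoff at most $o(1)$, uniformly. We may assume that the protocols are all leaf protocols or all silent.

All limits below are along this sequence. For bounded random variables, $A\approx B$ means $\mathbb E|A-B|\to0$, and "$A\approx B$ on $O$" means $A\mathbf 1_O\approx B\mathbf 1_O$. We write *whp* for "outside an event of vanishing probability".

Let $r$ be the first block of an attack. We consider attacks that stop if $r$ is the attacker's, and call the remainder, played when $r$ is honest, a *continuation*. From now on $r$ belongs to every view and outcome, and to every conditioning, and we suppress it from the notation.

The *score* $\Phi$ of an outcome is the expected number of the attacker's blocks selected, minus the expected number of honest blocks selected, not counting $r$. The payoff of the attack is $\frac14\mathbb E[\Phi+1-\pi(r)]$, with the expectation taken in the continuation. So every continuation satisfies

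$$\mathbb E[\Phi+1-\pi(r)]\le o(1).\tag{4}$$

A continuation is *neutral* if $\mathbb E\Phi=o(1)$. By (4), no change to a neutral continuation raises its expected score by more than $o(1)$.

**Split histories.** An *opening* consists of two disjoint random sets of blocks $B_1,B_2$ and an event $O$ determined by them, with two properties.

First, for $k=1,2$ there is a neutral continuation, called *role $k$*, of the following kind. If nature selects a prescribed sequence of miners and $O$ occurs, the attacker knows this, $B_{3-k}$ is public, and he holds $B_k$ privately. He then publishes $B_k$ and stops. The two prescribed sequences have equal length.

Second, let $\Phi_k$ be the score in role $k$. Every block is the attacker's in at least one role, so $\Phi_1+\Phi_2\ge0$. We require that $\Phi_1+\Phi_2\approx0$ on $O$ at the outcome $B_1\cup B_2$.

The *trivial opening* has $B_1=B_2=\emptyset$, with $O$ the sure event.

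A *split history* extends an opening according to a fixed pattern. There are two sides, and side $k$ starts with view $B_k$. At each step, either side or both may first be *updated*, so that its view becomes the set of all blocks so far. One side then draws a block from the protocol at its view, and adds the block to its view.

In role $k$ the attacker can play side $k$. He updates the other side by publishing, and updates his own by taking the public blocks into account. All split histories below have at most 26 blocks, so the attacks that use them fit within $N$ periods.

For a split history $s$, let $z$ be a block drawn with the full view $s$, and put $\delta(s)=\mathbb E[\pi(z\mid s+z)\mid s]$.

**Lemma 3.** *The following hold on $O$ for every split history $s$.*

*(a) We have $\pi(r\mid s)\approx1$ and $\Phi_1(s)\approx-\Phi_2(s)$. If $x$ is the next block of side $k$, whether or not that side is updated, then*
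$$\mathbb E[\Phi_k(s+x)\mid s]\approx\Phi_k(s)+\delta(s).$$

*(b) If $\delta\approx1$ at the opening itself, then $\delta(s)\approx1$. This is the case for the trivial opening.*

*(c) For the trivial opening, whp $z$ descends from $r$, and $\sigma(z)\approx\Phi_1(s)$. Here $\sigma(z)$ is the number of strict ancestors of $z$ on side 1 minus the number on side 2.*

*Proof.* (a) Extend each role by following the pattern until it is completed or nature selects the wrong side, and then publishing everything. Since $\alpha=1/2$, the final set has the same law in both roles. The two expected scores therefore sum to at least $-o(1)$.

By (4), both extensions are neutral, and $\pi(r)\approx1$ and $\Phi_1+\Phi_2\approx0$ at their end. Nature completes the pattern with a fixed positive probability, which gives the first two claims. The same argument shows that playing one further period at $s$, with prescribed updates, is neutral.

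Now let the attacker, in role $k$, publish everything on reaching $s$. After seeing all of $s$, he may either stop or play one more period. Both options are neutral, and choosing the better one gains at most $o(1)$. Their conditional values therefore agree:

$$2\Phi_k(s)\approx\mathbb E[\Phi_k(s+x)+\Phi_k(s+z')\mid s],$$

where $z'$ is a block of the other side with the full view.

If $x$ also has the full view, the conditional expectations of the two terms on the right differ by exactly $2\delta(s)$. Hence $\mathbb E[\Phi_k(s+z')\mid s]\approx\Phi_k(s)-\delta(s)$. Substituting this back gives the claim for every $x$.

(b) Fix the views of the two sides at $s$, after any updates. Let $x$ and $y$ be their next blocks, drawn independently. Then $s+x+y$ is a split history in either order, and (a) gives

$$\mathbb E[\delta(s)-\delta(s+x);O]=\mathbb E[-\delta(s)+\delta(s+y);O]+o(1).$$

Since $\delta\le1$, if $\delta(s)\approx1$ then $\delta(s+x)\approx\delta(s+y)\approx1$. The claim follows by induction. At the trivial opening, $\{r,z\}$ is whp a path by calmness, and so is selected.

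(c) By (a) and (b), both $r$ and $z$ are selected from $s+z$ with probability $\approx1$. So whp $z$ descends from $r$, and $\Phi_1(s+z)\approx\sigma(z)+1$ if $z$ is on side 1. By (a), $\mathbb E[\sigma(z)\mid s]\approx\Phi_1(s)$.

Let the attacker use whichever of his two samples has the larger $\sigma$. This at most doubles the density of his block, so that block is still selected with probability $\approx1$. As he gains only $o(1)$, two conditionally independent samples whp have the same $\sigma$. Hence $\sigma(z)\approx\mathbb E[\sigma(z)\mid s]$. ∎

**Contests between runs.** Unless stated otherwise, runs now start from $P\cup\{r\}$, and different runs are independent given $r$. By calmness, each is whp a path attached to $r$.

Two runs $X,Y$ form a split history on the trivial opening. Write $\Phi(X;Y)=-\Phi(Y;X)$ for the score of the owner of $X$. We say that $X$ *beats* $Y$, and write $X\succ Y$, if $\Phi(X;Y)>|X|-\frac12$. By Lemma 3(c) the score is approximately an integer, so $\Phi(X;Y)\approx|X|$ on this event.

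**Lemma 4.** *Let $X,Y$ be nonempty runs, and let $X'$ extend $X$ by one block. Whp $X\succ Y$ implies $X'\succ Y$. Moreover:*

*(a) For leaf protocols, whp one of $X,Y$ beats the other. On $\{Y\succ X\}$,*
$$\mathbb P[X'\succ Y\mid X,Y]\approx\frac1{|X|+|Y|+1}.$$

*(b) For silent protocols and a single block $y$, whp either $y\succ X$ or $\Phi(X;y)>\frac12$. On $\{y\succ X\}$, whp $\mathbb P[y\succ X'\mid X,y]\ge\frac12-o(1)$.*

*(c) In both cases, three runs $u,v,w$ of length one satisfy $\mathbb P[u\succ v\succ w\succ u]\to1/8$.*

*Proof.* By Lemma 3, extending $X$ raises the score by $\approx1$ in conditional expectation. The new score is at most $|X|+1$, which gives the first claim.

(a) By Lemma 3(c), the next block with the full view whp descends from $r$. Its parent is a leaf, and so is the last block of $X$ or of $Y$. The score is thus approximately $|X|$ or $-|Y|$. The stated probability $p$ solves $p(|X|+1)-(1-p)|Y|=1-|Y|$.

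(b) Let $A(y)$ be the event $|\Phi(X;y)|\le\frac12$, and let $y'$ be another run of length one. On $A(y)$, Lemma 3(c) shows that the next block with the full view is whp a child of $r$. Under a silent protocol a child of $r$ is determined by its label, so we may couple this block to equal $y'$ whp.

By Lemma 3(b), $\pi(y'\mid X\cup\{y,y'\})\approx1$ on $A(y)$. By symmetry, $\pi(y\mid X\cup\{y,y'\})\approx1$ on $A(y')$. No branch contains two siblings, so

$$\mathbb P[A(y)]^2\le\mathbb E\big[\mathbb P[A(y)\mid X]^2\big]=\mathbb P[A(y)\cap A(y')]\to0.$$

This proves the first assertion. On $\{y\succ X\}$, the score $\Phi(X';y)$ has conditional mean $\approx0$ and lies approximately in $\{-1\}\cup[1,\infty)$. This proves the second.

(c) Whp exactly one of any two single blocks beats the other. Lemma 3 gives $\mathbb E[\Phi(u;v)\mid u]\approx0$, so $\mathbb P[u\succ v\mid u]\approx\frac12$. Each of the three blocks therefore beats both others with probability tending to $\frac14$. The remaining $\frac14$ is divided equally between the two cyclic orders. ∎

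**Losing runs can be kept for free.** Call a continuation *routine* if the attacker plays side 1 of a split history on the trivial opening, with two additional options. He may stop early, as he does whenever nature departs from the pattern. And if the history consists of two runs and the honest run beats his, he may *set aside* his run and start again from $r$. He does not publish blocks that were set aside.

Every routine continuation is neutral. Setting aside a run $X$ that is beaten by $Y$ leaves the score at approximately $-|Y|$. By Lemma 3, each new block changes the score in conditional expectation by approximately $+1$ or $-1$, according to its owner, and the two owners are equally likely.

The attacker still holds the blocks that he set aside. By (4), publishing them cannot help him. This restricts the selector.

**Lemma 5.** *Let $U,V$ be runs and let $w$ be a run of length one. Let $Z$ be a run of length $j\ge|V|+2$ started from the view $V\cup\{w\}$. On $\{V\succ w\succ U\}$, the branch $V\cup Z$ is selected from $U\cup V\cup\{w\}\cup Z$ with probability $\approx1$.*

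*Proof.* Consider the following routine continuation. The honest players mine $w$. The attacker mines $U$ and sets it aside if $w\succ U$. He then mines $V$ and proceeds if $V\succ w$. If either condition fails, he stops. Finally the honest players mine $Z$, with both sides updated at every step.

By Lemma 3(c), the first block of $Z$ whp extends $V$. Each later block whp extends the previous one. To see this, note that the previous block has the full view, and so may be assigned to either side. Changing its side changes the score by approximately $2$. By Lemma 3(c) it must also change $\sigma$ of the next block, so it is that block's parent.

Thus $V\cup Z$ is whp a path, and the final score is approximately $|V|-j\le-2$. Now let the attacker also publish $U$ at the end. The branch $V\cup Z$ scores $|V|-j$, and every other branch scores at least $|V|-j+1$. Since he gains at most $o(1)$, the lemma follows. ∎

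*Proof of Proposition 2.* We obtain a contradiction for each class of protocols.

**Silent protocols.** Let $u,w$ be runs of length one, and let $V=(v_1,\dots,v_4)$ be a run. By Lemma 4(b) and (c), the event

$$E=\{u\succ V\}\cap\{v_1\succ w\succ u\}$$

has probability at least $\frac18\cdot\frac18-o(1)$.

Apply Lemma 5 to the runs $u$, $v_1$ and $w$, with $j=3$. The protocol is silent, so a path of three blocks attached to $v_1$ is determined by its labels. We may therefore couple $Z$ to equal $(v_2,v_3,v_4)$ whp on $\{v_1\succ w\succ u\}$. It follows that on $E$, the branch $V$ is selected from $V\cup\{u,w\}$ with probability $\approx1$.

Now consider a different routine continuation. The honest players mine $u$. The attacker mines $V$, sets it aside if $u\succ V$, mines $w$, and stops. On $E$ his score is approximately $1$. Publishing $V$ as well on this event raises it to approximately $4$. Nature selects the required miners with probability $2^{-6}$, so the gain does not vanish. This contradicts (4).

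**Leaf protocols.** Let $V$, $w$ and $U$ be runs of lengths $2$, $1$ and $m$. We first show that

$$B_1=U,\qquad B_2=V\cup\{w\},\qquad O=\{U\succ V,\ U\succ w,\ V\succ w\}$$

is an opening.

For role 2, the honest players mine $U$, and the attacker mines and sets aside first $V$ and then $w$. This is routine, and its score on $O$ is approximately $-m$. Publishing $V$ and $w$ cannot help him, and $U$ is the only branch that scores as low as $-m$. Hence

$$\text{on }O,\ U\text{ is selected from }U\cup V\cup\{w\}\text{ with probability}\approx1,\tag{5}$$

and publishing $B_2$ on $O$ is neutral.

For role 1, the honest players mine $V$, and the attacker mines and sets aside $w$ and then mines $U$. On $O$ he publishes $w$, which makes $B_2$ public. By (5), publishing $U$ too gives a score of approximately $m$, the same as publishing $U$ alone. So this role is also neutral, and $\Phi_1+\Phi_2\approx0$ on $O$.

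If side 1 adds a block without being updated, the extended run whp still beats $V$ and $w$. By (5) for length $m+1$, the score $\Phi_1$ rises by approximately $1$. Lemma 3(a) then gives $\delta\approx1$ at this opening, so Lemma 3(b) applies. Let $Z$ be a run of length $j$ from the view $V\cup\{w\}$. Applying Lemma 3(a) $j$ times gives

$$\mathbb E\big[\Phi_2(U\cup V\cup\{w\}\cup Z)\,\big|\,U,V,w\big]\approx j-m\quad\text{on }O.\tag{6}$$

We can now describe the profitable attack. Start with the routine continuation in which the honest players mine a block $u$, and the attacker mines $V$, sets it aside if $u\succ V$, mines $w$, and stops. By Lemma 4, the event

$$E=\{u\succ V\succ w\succ u\}$$

has probability at least $\frac18\cdot\frac23-o(1)$. On $E$ his score is approximately $1$.

On $E$, let him instead continue for 20 periods, privately mining a run $Z$ from the view $V\cup\{w\}$, and then publish everything. The length $j$ of $Z$ is binomial with parameters $20$ and $\frac12$, independently of the contents of the blocks. Meanwhile the honest players extend $u$ to a run $U$ of length $m=21-j$, and whp $U\succ V$.

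Fix $j\ge4$. By Lemma 4(a),

$$\mathbb P[w\succ U\mid E]=\prod_{k=1}^{m-1}\Big(1-\frac1{k+2}\Big)+o(1)=\frac2{m+1}+o(1).$$

If $w\succ U$, Lemma 5 shows that his score is approximately $j+2$. Otherwise whp $O$ holds, and (6) applies. Given $E$ and $j$, his expected score is therefore

$$j-m+\frac{2(m+2)}{m+1}+o(1)=(j-m+2)+\frac2{m+1}+o(1),$$

and $2/(m+1)\ge1/9$.

For $j\le3$ his score is at least $-m\ge(j-m+2)-5$. We have $\mathbb E[j-m+2]=1$ and $\mathbb P[j\le3]=1351/2^{20}<0.0013$. His expected score given $E$ is thus at least

$$1+\frac{0.9987}9-5\cdot0.0013-o(1),$$

which eventually exceeds $1.1$. This is a non-vanishing improvement on a neutral continuation, contradicting (4). ∎

*Proof of Theorem 1.* Calmness does not depend on $\alpha$. Changing $\alpha$ by $\varepsilon$ changes the law of nature's $N$ choices by at most $N\varepsilon$ in total variation. It therefore changes the payoff of a fixed attack against a fixed selector by at most $3N^2\varepsilon$.

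Put $\alpha^*=\frac12-c_0/(6N^2)$. For $\alpha^*\le\alpha\le\frac12$, Proposition 2 gives the hypothesis of Lemma 1 with $c=c_0/2$. ∎

### A.4 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* List the accepted blocks of the family of $o$ by the period in which they are first accepted. Within a period, put the honest block first, if there is one, and order the rest by level. Each block then satisfies (i) and (ii) with respect to the blocks listed before it.

Let $S$ be an initial segment of the list, with $n$ blocks and greatest level $L$. We claim that all its blocks of level $L$ have the same ancestor $(2L-n)^+$ steps after $o$.

Take two such blocks $v\ne v'$. Suppose their last common ancestor lies $d$ steps after $o$, and let $x,x'$ be its children on the chains to $v,v'$. Say $x$ has level $\ell+1$, and $x'$ has level at most $\ell+1$.

By (i), the reference of a strict descendant of $x$ is either $x$ or a descendant of $x$. The subtree of $x$ thus contains a block of $S$ at each of the levels $\ell+1,\dots,L$, and so does the subtree of $x'$. Together with (ii) for $x$, this gives

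$$n\ge(2\ell-d)+2(L-\ell)=2L-d,$$

which proves the claim. Call the common ancestor $F(S)$, and put $F(\emptyset)=o$.

Let $a(S)$ count the attacker's blocks after $o$ on the chain to $F(S)$, and let $H(S)$ count the honest blocks in $S$. We show by induction that $a(S)\le L-H(S)$. Let $x$ be the next block in the list.

If $x$ has level at most $L$, it is the attacker's. Then $F$ stays put or moves toward $o$, and the inequality is preserved.

Otherwise $x$ has level $L+1$. By (ii), its parent lies at least $(2L-n)^+$ steps after $o$. By (i) and the claim, $F(S)$ lies on the chain to that parent. Hence $F(S+x)$ is $F(S)$ or one of its children. If $x$ is the attacker's, then $a$ rises by at most one while $L-H$ rises by one. If $x$ is honest, its parent is $F(S)$, so $F(S+x)\in\{F(S),x\}$ and neither side changes.

Finally, apply the inequality to the segment just before $z$. Its greatest level is $\ell-1$, it has $k-1$ honest blocks, and $F(S)$ is the parent of $z$. ∎

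*Proof of Theorem 2.* Fix a time $T$. Let $\Lambda$ be the greatest accepted height, and call the reference path of an accepted block of that height the *spine*. Let $o_k$ be the spine block of height $k^2$, for $k\le K=\lfloor\sqrt\Lambda\rfloor$. Let $n_k$ be the number of accepted blocks in the family of $o_k$. By (ii),

$$o_{k+1}\text{ lies at least }2(2k+1)-n_k\text{ steps after }o_k.\tag{7}$$

Families are disjoint, so every longest chain $C$ satisfies

$$|C|\ge2K^2-T\ge2\Lambda-T-O(\sqrt T).\tag{8}$$

The greatest accepted height rises in every period without a departure. If departures have upper density at most $\eta$, then (8) gives $\liminf|C_T|/T\ge1-2\eta$. This proves resilience.

Now let $\alpha<1/2$, let player $i$ use any strategy, and put $R=\lceil T^{1/4}\rceil$. By Hoeffding's inequality and Borel–Cantelli, almost surely for all large $T$, every interval of at least $R$ periods in $[1,T]$ has a strict majority of honest blocks. Also, almost surely no block points to a block mined after it.

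**Honest blocks stay near the spine.** In this step, count the genesis block as honest. Honest heights increase strictly with time.

Given an honest block $z$, let $y$ be the last honest block common to the spine and the reference path of $z$. Let $y'$ be the first honest spine block higher than $z$. If there is none, let $y'$ be a fictitious block of height $\Lambda+1$, mined at time $T+1$.

At each height strictly between $h(y)$ and $h(y')$, one of the two reference paths contains a block of the attacker. These blocks were all mined between $y$ and $y'$. The honest blocks mined in that interval have distinct heights in the same range, so they are not a majority. Hence $h(y')-h(y)\le R$.

Two facts follow. Any $R$ consecutive spine blocks include an honest one. And every honest block of height at least $k^2+R$ has $o_k$ on its reference path.

**The attacker's blocks up to the last checkpoint.** For $k<K$, let $H_k$ count the honest blocks with height in $(k^2,(k+1)^2]$. We claim that the chain to $o_{k+1}$ has at most $2k+1-H_k+3R$ of the attacker's blocks after $o_k$. This is trivial if $2k+1<R$.

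Otherwise, let $z$ be the last honest spine block in this range of heights. At least $H_k-2R$ honest blocks are in the family of $o_k$ and no higher than $z$. By (i), the chain to $o_{k+1}$ consists of part of the chain to $z$ and fewer than $R$ later spine blocks. Lemma 2 now gives the claim.

Let $H=\beta T+o(T)$ be the number of honest blocks mined by time $T$. At most $\Lambda-K^2$ of them are higher than $o_K$. Summing over $k$, the number of the attacker's blocks on the chain to $o_K$ is at most

$$\Lambda-H+3RK=\Lambda-\beta T+o(T).\tag{9}$$

**Longest chains follow the checkpoints.** Let $C$ be a longest chain, and let $o_k$ be the last of $o_0,\dots,o_K$ that it contains. Let $\tau$ be the time at which $o_k$ was mined, and let $m$ be the number of blocks of $C$ after $o_k$.

Suppose $k<K$. These $m$ blocks do not descend from $o_{k+1}$, so they belong to none of the families of $o_{k+1},\dots,o_K$. Hence $\sum_{j>k}n_j\le T-\tau-m$. Since $C$ is at least as long as the chain to $o_K$, (7) gives

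$$m\ge2\big(K^2-(k+1)^2\big)-(T-\tau-m).$$

It follows that $2(\Lambda-k^2)\le T-\tau+O(\sqrt T)$. This bound also holds when $k=K$.

On the other hand, some honest block of height greater than $k^2-R$ was mined by time $\tau$, and each later honest block is higher than the one before. By the strong law, $\Lambda-k^2\ge\beta(T-\tau)-o(T)$, uniformly in $\tau$. Since $2\beta>1$, the two bounds give $m\le T-\tau=o(T)$.

Thus (9) also bounds the number $a$ of the attacker's blocks in $C$, up to $o(T)$. Combining this with (8),

$$a-\alpha|C|\le\Lambda-\beta T-\alpha(2\Lambda-T)+o(T)=-(1-2\alpha)(T-\Lambda)+o(T)\le o(T).$$

Since $\Lambda\ge H$, (8) also gives $|C|\ge(1-2\alpha)T-o(T)$. Therefore $a/|C|\le\alpha+o(1)$ for all longest chains, and $u_i\le\alpha$ almost surely. Following the protocol yields exactly $\alpha$, so no deviation is profitable. ∎
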